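# When Did the Attack Start? Dating Deception Attacks under a Watermarking Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious watermarking excites a control system only when its measurements look suspicious, so that deception attacks are detected quickly at a small control cost. We ask how accurately the start of the attack can then be estimated. The start time is geometric with parameter $\rho$, and the attacker continues the measurement record with a known linear Gaussian filter. For every adaptive policy we bound the mean squared error (MSE) from below in terms of the rate $D$ at which Kullback–Leibler divergence is collected *before* the attack. As $\rho$ and the false alarm probability vanish, the bound becomes $1/(4\sinh^2(D/2))$. The same bound holds for the worst-case MSE in the classical iid change-point problem, where for each $D>0$ some pair of distributions attains it. We then let the control budget $\varepsilon$ vanish as well. If the attacker perfectly mimics the unwatermarked loop, the least MSE is asymptotic to $(\kappa\varepsilon)^{-2}$, with $\kappa$ given by an $H_\infty$ norm. Two-threshold policies with weak, shaped pulses approach this value. Keeping such pulses always on, at the same cost, multiplies the MSE by $4\zeta(3)\approx4.81$. Against a fixed imperfect mimic, a vanishing budget gives a vanishing improvement over no watermark.

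## I. Introduction

A cyber-physical system that receives its measurements over a network can be misled by an adversary who substitutes fabricated data. Physical watermarking counters this by adding a private signal to the control input and checking that the measurements respond to it [2], [3]. The signal also disturbs the healthy plant, so it has to be rationed.

An alarm does not end the incident. By that time the state estimate has absorbed fabricated samples, and recovery requires returning to a trustworthy checkpoint [4]. The operator therefore needs to know when the attack began. This paper determines what that knowledge costs in control performance.

### A. Related Work

Naha, Teixeira, Ahlén and Dey [1] apply the watermark only while the posterior probability of an attack exceeds one threshold, and raise the alarm at a second. Their policy builds on data-efficient change detection [5], which has since been extended to several experiments of different costs [6]. These works minimize the detection delay. The first-order delay formula of [1] does not contain the watermarking threshold, which suggests that parsimony is almost free. The error in estimating the start time is not studied there.

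Change-point estimation from a fixed experiment is classical [7], [8]. For a weak Gaussian change, Rubin and Song [9] evaluated the limiting Bayes risk as $16\zeta(3)$ in the standard normalization. Dachian [10] studied Poisson-type limits, including a one-sided limit of risk $1$. Known lower bounds include the Barankin and Weiss–Weinstein bounds [11], [12], a bound on the probability of error [13], and minimax rates up to constants [14]. Inference after a sequential alarm is treated in [15], [16].

In these works the statistician does not control the experiment. To our knowledge, the best lower bound on the MSE in terms of the Kullback–Leibler divergence (KLD) has not been identified even for iid data.

### B. Contributions

We assume a geometric start time and a known linear Gaussian attacker whose filter starts from the genuine record.

1. We express the minimum MSE exactly as a pre-attack average of a scalar recursion (Lemma 1). No watermark applied after the attack begins can reduce it.
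2. We prove a non-asymptotic KLD lower bound for all adaptive policies (Theorem 1). It yields the best possible KLD lower bound on the minimax MSE of an iid change point (Corollary 1.1).
3. For a perfect mimic, we find the optimal MSE with its exact constant, when attacks and false alarms become rare and then the budget vanishes (Theorem 2). In this limit the policies of [1] are optimal among white watermarks, and their shaped versions are optimal among all policies.
4. In the same limit, persistent watermarking loses the factor $4\zeta(3)$ (Theorem 3). For a fixed imperfect mimic, the optimal MSE tends to the watermark-free value (Theorem 4).

Section II gives the model and Section III the estimator and the policy. Section IV states the results, Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

### C. Notations

Bold letters denote vectors and matrices. The letters $c,C$ denote positive constants that may change from line to line.

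| Symbol | Meaning |
|---|---|
| $\Gamma$, $\Pi_k$ | Attack start and its prior, $\Pi_k=\rho(1-\rho)^{k-1}$ for $k\ge1$ |
| $q$ | $-\log(1-\rho)$ |
| $\mathrm P_k$, $\mathrm P_\infty$, $\mathrm P$ | Law given $\Gamma=k$, law without attack, joint law with $\Gamma$ |
| $\langle X_k\rangle$ | $\sum_{k\ge1}\Pi_k\mathrm E_\infty X_k$ |
| $\Vert X\Vert_2$ | $(\mathrm E_\infty X^2)^{1/2}$ |
| $\mathrm D(f,g)$ | The KLD $\int f\log(f/g)$ |
| $\Phi(J)$ | $1/(4\sinh^2(J/2))=e^{-J}/(1-e^{-J})^2$ |

If $X_k=0$ for $k\le0$, then $\langle X_{k-j}\rangle=(1-\rho)^j\langle X_k\rangle$. We use this without comment.

## II. System Model

### A. System model during normal operation

As in [1], the plant is $\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k$ and the sensor output is $\mathbf C\mathbf x_k+\mathbf v_k$. The noises are independent, white and Gaussian, with positive definite covariances. We write $\mathbf y_k$ for the measurement that the controller *receives*.

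The controller uses the steady-state Kalman gain $\mathbf K$ and the LQG gain $\mathbf L$. It applies $\mathbf u_k=\mathbf L\hat{\mathbf x}_{k|k}+\mathbf e_k$, where $\mathbf e_k$ is the watermark. With the innovation $\boldsymbol\gamma_k=\mathbf y_k-\mathbf C\hat{\mathbf x}_{k|k-1}$,

$$
\begin{aligned}
\hat{\mathbf x}_{k+1|k}&=\mathbf A_c(\hat{\mathbf x}_{k|k-1}+\mathbf K\boldsymbol\gamma_k)+\mathbf B\mathbf e_k\\
&=\bar{\mathbf A}\hat{\mathbf x}_{k|k-1}+\mathbf A_c\mathbf K\mathbf y_k+\mathbf B\mathbf e_k .
\end{aligned}\tag{1}
$$

Here $\mathbf A_c=\mathbf A+\mathbf B\mathbf L$ and $\bar{\mathbf A}=\mathbf A_c(\mathbf I-\mathbf K\mathbf C)$. Both are assumed strictly stable, as in [1].

For $k\le0$ the loop is in steady state with $\mathbf e_k=0$. Under $\mathrm P_\infty$, the innovations are iid $\mathcal N(0,\boldsymbol\Sigma_0)$ and independent of the defender's private random variables.

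Let $\mathbf U$ be the input weight and $\mathbf S$ the solution of the control Riccati equation. We assume $\mathbf H=\mathbf B^T\mathbf S\mathbf B+\mathbf U>0$. Completing the square in the LQG cost charges $\mathbf e_k^T\mathbf H\mathbf e_k$ for the watermark at time $k$.

### B. Attack model

For $k\ge\Gamma$ the controller receives

$$
\mathbf y_k=\mathbf m_k+\mathbf w_{a,k},\qquad \mathbf m_k=\sum_{j\ge1}\mathbf A_{a,j}\mathbf y_{k-j}.\tag{2}
$$

The coefficients decay exponentially, and the $\mathbf w_{a,k}$ are iid $\mathcal N(0,\mathbf Q_a)$ with $\mathbf Q_a>0$. The defender knows these parameters. The start time, the noises and the private variables are mutually independent.

The attacker of [1] has the single coefficient $\mathbf A_{a,1}=\mathbf A_a$, but it is initialized differently: its first fake sample is drawn independently of the genuine past. In (2) the filter starts from the genuine record, which an attacker with sensor access can read. The two conventions agree when $\mathbf A_a=0$. Remark 2 extends Theorem 4 to the convention of [1]. We do not claim the other theorems for that convention when $\mathbf A_a\neq0$.

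The conditional densities of $\mathbf y_k$ before and during the attack are

$$
f_{0,k}=\mathcal N(\mathbf C\hat{\mathbf x}_{k|k-1},\boldsymbol\Sigma_0),\qquad f_{1,k}=\mathcal N(\mathbf m_k,\mathbf Q_a).
$$

By linearity of (1), under $\mathrm P_\infty$,

$$
\mathbf Q_a^{-1/2}(\mathbf m_k-\mathbf C\hat{\mathbf x}_{k|k-1})=\boldsymbol\eta_k+\boldsymbol\mu_k,\qquad \boldsymbol\mu_k=\sum_{j\ge1}\mathbf G_j\mathbf e_{k-j}.\tag{3}
$$

Here $\boldsymbol\eta_k$ is a stationary linear function of $\boldsymbol\gamma_{k-1},\boldsymbol\gamma_{k-2},\dots$, and

$$
\mathbf G(z)=\sum_j\mathbf G_jz^{-j}=\mathbf Q_a^{-1/2}\Big(\sum_j\mathbf A_{a,j}z^{-j}-\mathbf I\Big)\mathbf C(z\mathbf I-\mathbf A_c)^{-1}\mathbf B .
$$

We assume $\mathbf G\not\equiv0$. Put $d_0=\mathrm D(\mathcal N(0,\boldsymbol\Sigma_0),\mathcal N(0,\mathbf Q_a))$. Then

$$
\mathrm D(f_{0,k},f_{1,k})=d_0+\tfrac12|\boldsymbol\eta_k+\boldsymbol\mu_k|^2,\tag{4}
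$$

so the KLD rate without a watermark is $D_0=d_0+\frac12\mathrm E_\infty|\boldsymbol\eta_k|^2$.

We call the attacker a *perfect mimic* if $D_0=0$. By the second line of (1), the choice $\mathbf A_{a,j}=\mathbf C\bar{\mathbf A}^{j-1}\mathbf A_c\mathbf K$, $\mathbf Q_a=\boldsymbol\Sigma_0$ is always a perfect mimic. For it, $\mathbf G(z)=-\boldsymbol\Sigma_0^{-1/2}\mathbf C(z\mathbf I-\bar{\mathbf A})^{-1}\mathbf B$.

Two constants measure the KLD available per unit of control cost:

$$
\kappa=\tfrac12\max_{|z|=1}\|\mathbf G(z)\mathbf H^{-1/2}\|^2,\qquad
\kappa_w=\tfrac12\lambda_{\max}\Big(\sum_j\mathbf H^{-1/2}\mathbf G_j^T\mathbf G_j\mathbf H^{-1/2}\Big).
$$

## III. Proposed Estimation Strategy

### A. Problem formulation

Let $\mathcal F_k$ be generated by the measurements up to time $k$ and all the private variables. A *policy* consists of $\mathcal F_k$-measurable watermarks $\mathbf e_k$ and a stopping time $\tau\ge1$ that is finite $\mathrm P$-almost surely.

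A policy is *white* if $\mathbf e_k=\mathbf M_k\boldsymbol\omega_{k-1}$, where the $\boldsymbol\omega_j$ are private iid standard Gaussian vectors, and neither the matrix $\mathbf M_k$ nor the event $\{\tau\ge k\}$ uses $\boldsymbol\omega_j$ for $j\ge k-1$. White policies may thus adapt their covariance freely.

Let $\nu=\min(\tau,\Gamma-1)$. The performance measures are

$$
\mathrm{FAR}=\mathrm P(\tau<\Gamma),\qquad
\Delta LQG=\rho\,\mathrm E\sum_{k=1}^{\nu}\mathbf e_k^T\mathbf H\mathbf e_k,\qquad
\mathrm{MSE}=\inf_{\hat\Gamma}\mathrm E\big[(\hat\Gamma-\Gamma)^2\mid\tau\ge\Gamma\big].
$$

The real-valued estimator $\hat\Gamma$ may use the entire infinite record. For the policy of [1], our $\Delta LQG$ equals the expression $\rho\,\mathrm{ANW}\operatorname{tr}(\mathbf H\boldsymbol\Sigma_e)$ of that paper times $1-\rho$. There ANW is the mean number of pre-attack watermarking events and $\boldsymbol\Sigma_e$ is the watermark covariance.

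We study

$$
M^*(\varepsilon,\alpha,\rho)=\inf\{\mathrm{MSE}:\ \mathrm{FAR}\le\alpha,\ \Delta LQG\le\varepsilon\},
$$

and the same infimum $M_w^*$ over white policies. The relevant information measure is the *pre-attack KLD rate*

$$
D=\rho\,\mathrm E\sum_{k=1}^{\nu}\mathrm D(f_{0,k},f_{1,k}).
$$

Its arguments are in the opposite order to those of the KLD that governs the delay in [1].

### B. The optimal estimator

Lemma 1 and Theorem 1 need only the following structure, which the model of Section II has.

**Assumption A.** The field $\mathcal F_0$ is independent of $\Gamma$, and $\mathcal F_k$ is generated by $\mathcal F_{k-1}$ and $\mathbf y_k$. Given $\mathcal F_{k-1}$ and $\Gamma$, the observation $\mathbf y_k$ has density $f_{0,k}$ if $k<\Gamma$ and $f_{1,k}$ otherwise. Both densities are $\mathcal F_{k-1}$-measurable, and $f_{0,k}\ll f_{1,k}$.

Put $\mathcal L_k=f_{1,k}(\mathbf y_k)/f_{0,k}(\mathbf y_k)$ and $\ell_k=\log\mathcal L_k$. The Shiryaev statistic is

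$$
R_0=0,\qquad R_k=(1+R_{k-1})\mathcal L_k/(1-\rho),
$$

and the posterior probability of an attack is $p_k=\rho R_k/(1+\rho R_k)$. Define

$$
\pi_i=\prod_{j=1}^{i-1}\frac{1-\rho}{\mathcal L_j},\qquad V_k=\sum_{i=1}^k\pi_i,\qquad
a_k=\frac1{V_k}\sum_{i=1}^k(k-i)\pi_i,\qquad b_k=a_k(1+a_{k-1}),\tag{5}
$$

with $a_0=V_0=0$. The number $a_k$ is the posterior mean age of the attack, given that it has begun. It satisfies

$$
a_k=\frac{V_{k-1}}{V_k}(1+a_{k-1})=\frac{1+a_{k-1}}{1+1/R_{k-1}}.\tag{6}
$$

Dating the attack therefore adds one scalar recursion to the detector.

**Lemma 1.** *Under Assumption A, if $\mathrm{FAR}<1$, the optimal estimator is $\hat\Gamma=\tau-a_\tau$. With $N=\min(\tau,\Gamma)$,*

$$
\mathrm{MSE}=\frac{\langle b_k\mathbb 1_{\{\tau\ge k\}}\rangle}{1-\mathrm{FAR}}=\frac{\mathrm E\sum_{k=1}^Nb_k}{\mathrm EN},\qquad \mathrm EN=\frac{1-\mathrm{FAR}}\rho .\tag{7}
$$

*Proof.* On $\mathcal F_\infty$, the law $\mathrm P_i$ has density $\prod_{j<i}\mathcal L_j^{-1}$ with respect to $\mathrm P_1$. Given $\mathcal F_\infty$ and $\Gamma\le\tau$, the posterior is therefore $\pi_i/V_\tau$ for $i\le\tau$. Its mean is $\tau-a_\tau$.

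Let $v_k$ be the variance of the distribution $(\pi_i/V_k)_{i\le k}$. The point $k$ lies at distance $1+a_{k-1}$ from the previous mean. The weighted variance update [17] and (6) give

$$
V_kv_k=V_{k-1}v_{k-1}+\frac{V_{k-1}\pi_k}{V_k}(1+a_{k-1})^2=V_{k-1}v_{k-1}+\pi_kb_k .
$$

Thus $v_\tau=\sum_{i\le\tau}b_i\pi_i/V_\tau$, which is the posterior mean of $b_\Gamma$. Hence $\mathrm{MSE}=\mathrm E[b_\Gamma\mid\tau\ge\Gamma]$.

Both $b_k$ and $\{\tau\ge k\}$ are $\mathcal F_{k-1}$-measurable, and $\mathrm P_i=\mathrm P_\infty$ on $\mathcal F_{k-1}$ for $i\ge k$. Since $\Pi_k=\rho\,\mathrm P(\Gamma\ge k)$, all of (7) follows. ∎

Formula (7) involves only the attack-free law. Whatever is done after the attack begins cannot change the MSE.

### C. Two-threshold policies with shaped pulses

Fix square matrices $F=(\mathbf F_1,\dots,\mathbf F_r)$, an amplitude $\sigma>0$ and a threshold $T>0$. Set $s_k=0$ for $k\le0$ and

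$$
s_k=\mathbb 1_{\{R_k\ge T\}},\qquad
\mathbf e_k=\sigma\sum_{j=1}^r\mathbf F_js_{k-j}\boldsymbol\omega_{k-j},\qquad
\tau=\inf\{k:p_k\ge1-\alpha\}.\tag{8}
$$

For $r=1$ this is the white policy of [1], with $\boldsymbol\Sigma_e=\sigma^2\mathbf F_1\mathbf F_1^T$ and watermarking threshold $\rho T/(1+\rho T)$ on $p_k$.

The nonnegative supermartingale $1-p_k$ has mean $(1-\rho)^k$, so it tends to zero. Hence $\tau$ is finite and $\mathrm{FAR}=\mathrm E(1-p_\tau)\le\alpha$.

Let $(\mathbf g_j)_{j\ge2}$ be the convolution of $(\mathbf G_j)$ with $(\mathbf F_j)$, and put

$$
I_F=\tfrac12\sum_j\operatorname{tr}(\mathbf g_j^T\mathbf g_j),\qquad c_F=\sum_j\operatorname{tr}(\mathbf F_j^T\mathbf H\mathbf F_j),\qquad\kappa_F=I_F/c_F .
$$

Then

$$
\sup_F\kappa_F=\kappa,\qquad\max_{F:\,r=1}\kappa_F=\kappa_w.\tag{9}
$$

The first identity holds because the $H_\infty$ norm is the induced $\ell^2$ norm and finitely supported inputs are dense. The second is a Rayleigh quotient. Concentrating a watermark at its best frequency is an idea from [3].

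## IV. Derivations of the Minimum MSE

### A. A lower bound for every policy

The main step is a deterministic inequality.

**Lemma 2.** *Let $\pi_1=1$, let $\pi_2,\pi_3,\ldots$ be arbitrary nonnegative numbers, and define $V_k,a_k,b_k$ by (5). For all $n\ge1$ and $J>0$,*

$$
\sum_{k=1}^nb_k\ge\Phi(J)\Big[n-1+\coth(J/2)\big((n-1)J-\log V_n-2\log n\big)\Big].
$$

**Theorem 1.** *Under Assumption A, every policy with $\mathrm{FAR}\le\alpha<1-\rho$ and $D<\infty$ satisfies*

$$
\mathrm{MSE}\ge\Big(1-\frac\rho{1-\alpha}\Big)\,\Phi\!\left(\frac{D+3\rho\log(1/\rho)}{1-\alpha-\rho}\right).\tag{10}
$$

*Proof.* Lemma 2 and Theorem 1 are proved in Appendix A. ∎

**Corollary 1.1.** *Let independent observations have law $f_0$ before an unknown time $i\ge1$ and law $f_1$ from then on, with $0<\mathrm D(f_0,f_1)=J<\infty$. Every estimator based on the whole sequence satisfies*

$$
\sup_{i\ge1}\mathrm E_i(\hat\Gamma-i)^2\ge\frac1{4\sinh^2(J/2)} .
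$$

*For every $J>0$, some pair $f_0,f_1$ and some estimator attain equality.*

*Proof.* Apply (10) with $\tau\equiv n$ and $\alpha=(1-\rho)^n$. Here $D\le J$, and $\Phi$ is decreasing. Let $n\to\infty$ and then $\rho\to0$.

For equality, let $f_0$ be the point mass at $0$ and let $f_1$ be Bernoulli with mean $1-e^{-J}$. The first $1$ occurs at $i$ plus a geometric variable of variance $\Phi(J)$. Subtracting the mean of that variable gives the estimator. This pair is a discrete version of the one-sided model in [10]. ∎

The next lemma converts the control budget into a bound on $D$.

**Lemma 3.** *In the model of Section II, every policy satisfies $D\le(\sqrt{D_0}+\sqrt{\kappa\,\Delta LQG})^2$. Every white policy satisfies $D\le D_0+\kappa_w\,\Delta LQG$.*

*Proof.* See Appendix B. ∎

### B. The optimum against a perfect mimic

**Lemma 4.** *Let $D_0=0$ and fix $F$ with $\kappa_F>0$. There are $\sigma_0,C_0>0$, depending only on the system and $F$, such that for each $\sigma\in(0,\sigma_0]$ the policy (8) satisfies*

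$$
\limsup_{\rho,\alpha\to0}\ \kappa_F\,\Delta LQG\le\frac{1+C_0\sigma^{1/5}}T\quad\text{for every }T>0,\tag{11}
$$

$$
\limsup_{T\to\infty}\ \limsup_{\rho,\alpha\to0}\ \frac{\mathrm{MSE}}{T^2}\le1.\tag{12}
$$

*Proof.* See Appendix C. ∎

The watermarking threshold thus has a direct meaning. On the scale of the Shiryaev statistic, it asymptotically bounds the root mean squared dating error, measured in samples.

We write $X\simeq x$ when $\lim_{\varepsilon\to0}\limsup_{\rho,\alpha\to0}|X-x|=0$.

**Theorem 2.** *Against a perfect mimic,*

$$
(\kappa\varepsilon)^2M^*\simeq1,\qquad(\kappa_w\varepsilon)^2M_w^*\simeq1 .
$$

*The first relation still holds if the infimum is restricted to the policies (8). The second still holds if it is restricted to the policies (8) with $r=1$.*

*Proof.* By Theorem 1 and Lemma 3, $\liminf_{\rho,\alpha\to0}M^*\ge\Phi(\kappa\varepsilon)$, and likewise for $M_w^*$ with $\kappa_w$. Since $J^2\Phi(J)\to1$ as $J\to0$, the lower bounds follow.

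For the upper bounds, fix $F$ and $\sigma\le\sigma_0$, and take $T=(1+2C_0\sigma^{1/5})/(\kappa_F\varepsilon)$. By (11), the policy is feasible for all small $\rho,\alpha$. By (12),

$$
\limsup_{\varepsilon\to0}\ \limsup_{\rho,\alpha\to0}\ (\kappa_F\varepsilon)^2\,\mathrm{MSE}\le(1+2C_0\sigma^{1/5})^2 .
$$

Let $\sigma\to0$, and then optimize over $F$ using (9). ∎

**Remark 1.** The following heuristic, which the proofs do not use, explains why triggering helps. For weak evidence, (6) reads $\dot a=1-a/R$. Stationarity of $\log a$ and $\log R$ gives $\mathrm E_\infty[1/a]=\mathrm E_\infty[1/R]=D$. Jensen's inequality then gives $\mathrm{MSE}=\mathrm E_\infty a^2\ge D^{-2}$, with equality when $R$ is constant. Weak triggered pulses hold $R$ near $T$, whereas a persistent watermark lets it fluctuate.

### C. Comparative Analysis

*1) Comparison with persistent watermarking.* In (8), set $s_k=1$ for all $k\ge1$ and $\sigma^2=\varepsilon/c_F$. Then $\Delta LQG\le\varepsilon$, and $\Delta LQG\to\varepsilon$ as $\rho,\alpha\to0$. For $r=1$ this is the equal-cost benchmark of [1].

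**Theorem 3.** *Against a perfect mimic, for every fixed $F$ with $\kappa_F>0$, the persistent policy satisfies*

$$
(\kappa_F\varepsilon)^2\,\mathrm{MSE}\simeq4\zeta(3)=4.808\ldots
$$

*Proof.* See Appendix D. The value of the constant comes from [9]. ∎

By (9) and Theorem 2, the best triggered policies improve on the best of these persistent policies by exactly the factor $4\zeta(3)$ in the limit. This holds both with and without shaping.

*2) Comparison with no watermarking.* Suppose now that the attacker is not a perfect mimic.

**Theorem 4.** *Fix an attacker (2) with $D_0>0$. Without a watermark, and with $\tau$ as in (8), the MSE converges as $\rho,\alpha\to0$ to a constant $M_0\in[\Phi(D_0),\infty)$. Moreover,*

$$
\lim_{\varepsilon,\alpha,\rho\to0}M^*(\varepsilon,\alpha,\rho)=M_0 .
$$

*Proof.* See Appendix E. ∎

The theorem places no limit on the amplitude of individual pulses. Strong and rare pulses of vanishing total cost may shorten the delay, but in the limit they do not improve the estimate of the start time.

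**Remark 2.** Consider the first-order attacker of [1] with its independent Gaussian first sample, and suppose $D_0>0$. The two limits in Theorem 4 still exist and are equal and finite, although their common value may differ from $M_0$. This is shown at the end of Appendix E.

## V. A Closed-Form Example

Take a scalar plant with $B=C=1$, state weight $1$ and input weight $0$. Then $L=-A$, $A_c=\bar A=0$ and $H=1$. The unwatermarked output is white with variance $\Sigma_0$.

The attacker of [1] with $A_a=0$ and $Q_a=\Sigma_0$ is therefore a perfect mimic, and the two initialization conventions agree. Here $G(z)=-\Sigma_0^{-1/2}z^{-1}$, so $\kappa=\kappa_w=1/(2\Sigma_0)$. Theorems 2 and 3 give the following asymptotic errors, in samples.

| Policy at cost $\varepsilon$ | Root mean squared error |
|---|---|
| Best of all adaptive policies | $2\Sigma_0/\varepsilon$ |
| Policy of [1] with weak pulses | $2\Sigma_0/\varepsilon$ |
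| Persistent iid watermark | $4\sqrt{\zeta(3)}\,\Sigma_0/\varepsilon\approx4.39\,\Sigma_0/\varepsilon$ |

## VI. Conclusion

The accuracy with which an attack can be dated is limited by the information collected before it starts, so it has to be paid for during normal operation. Against a perfect mimic, with rare attacks, rare false alarms and a small budget, we found the exact price and showed that two-threshold watermarking achieves it. Against a fixed imperfect mimic, a vanishing budget brings no gain in the limit. We have not determined the optimum at a fixed positive budget, or for unknown attack parameters.

## Appendix A: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $\beta=e^{-J}$ and $\lambda=\coth(J/2)=(1+\beta)/(1-\beta)$, so that $\lambda-1=\beta(\lambda+1)$. For $k\ge2$ we have $a_k>0$. Define

$$
X_k=\log\frac{(1-\beta)a_k}\beta\quad(k\ge2),\qquad Y_k=\log\big((1-\beta)(1+a_k)\big)\quad(k\ge1).
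$$

For $k\ge2$, the inequality $e^x\ge1+x$, equation (6) and concavity of the logarithm give, respectively,

$$
\frac{b_k}{\Phi(J)}=e^{X_k+Y_{k-1}}\ge1+X_k+Y_{k-1},
$$

$$
\log\frac{V_k}{V_{k-1}}-J=Y_{k-1}-X_k,
$$

$$
Y_k=\log(1-\beta+\beta e^{X_k})\ge\beta X_k .
$$

Combining them,

$$
\frac{b_k}{\Phi(J)}-1+\lambda\Big(\log\frac{V_k}{V_{k-1}}-J\Big)\ge(\lambda+1)(Y_{k-1}-\beta X_k)\ge(\lambda+1)(Y_{k-1}-Y_k).
$$

Sum over $2\le k\le n$, using $V_1=1$ and $a_1=b_1=0$. The right side sums to $-(\lambda+1)\log(1+a_n)$. This is at least $-2\lambda\log n$, because $a_n\le n-1$ and $\lambda\ge1$. ∎

*Proof of Theorem 1.* Let $R_k^0=\sum_{i=1}^k\prod_{j=i}^k\mathcal L_j$. Since $N\le\nu+1$,

$$
V_N\le\sum_{i=1}^{\nu+1}\prod_{j<i}\mathcal L_j^{-1}=(1+R_\nu^0)\prod_{j=1}^{\nu}\mathcal L_j^{-1}.\tag{13}
$$

The right side involves only pre-attack data. To compute its law, we may draw the record from $\mathrm P_\infty$ and draw $\Gamma$ independently. Given $\Gamma$, the time $\nu$ is then a bounded stopping time.

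Since $\mathrm E_\infty[\mathcal L_k\mid\mathcal F_{k-1}]\le1$, the process $R_k^0-k$ is a supermartingale. Therefore $\mathrm E(1+R_\nu^0)\le1+\mathrm E\nu\le1/\rho$.

Conditioning term by term gives $\mathrm E\sum_{j\le\nu}(-\ell_j)=D/\rho$. The sum is absolutely integrable, because $\ell_j^+\le\mathcal L_j$, $\mathrm E\nu<\infty$ and $D<\infty$.

Let $J$ be the argument of $\Phi$ in (10). Jensen's inequality, (13) and (7) give

$$
\mathrm E[\log V_N+2\log N]\le\frac D\rho+3\log\frac1\rho=J\,\frac{1-\alpha-\rho}\rho\le J\,\mathrm E[N-1].
$$

Apply Lemma 2 to each sample path with $n=N$ and take expectations. This yields $\mathrm E\sum_{k\le N}b_k\ge\Phi(J)\,\mathrm E[N-1]$. Divide by $\mathrm EN$, and use (7) and $\mathrm EN\ge(1-\alpha)/\rho$. ∎

## Appendix B: Proof of Lemma 3

Assume $\Delta LQG<\infty$. Setting $\mathbf e_k=0$ for $k>\tau$ changes neither $D$ nor $\Delta LQG$. After this change, (4) gives

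$$
\Delta LQG=(1-\rho)\langle\mathbf e_k^T\mathbf H\mathbf e_k\rangle,\qquad D\le(1-\rho)\big\langle d_0+\tfrac12|\boldsymbol\eta_k+\boldsymbol\mu_k|^2\big\rangle .
$$

Causality and Parseval's identity give $\frac12\sum_{k\le n}|\boldsymbol\mu_k|^2\le\kappa\sum_{k\le n}\mathbf e_k^T\mathbf H\mathbf e_k$ for every $n$ and every path. Multiply by $\Pi_n-\Pi_{n+1}>0$, sum over $n$ and take expectations:

$$
\tfrac12\langle|\boldsymbol\mu_k|^2\rangle\le\kappa\langle\mathbf e_k^T\mathbf H\mathbf e_k\rangle.\tag{14}
$$

Minkowski's inequality now gives $D\le d_0+(\sqrt{D_0-d_0}+\sqrt{\kappa\,\Delta LQG})^2$, which implies the first claim.

For a white policy, under $\mathrm P_\infty$, the vector $\boldsymbol\omega_{k-1}$ is independent of the collection formed by all innovations, the earlier watermarks and $\mathbf M_k\mathbb 1_{\{\tau\ge k\}}$. Hence the $\mathbf e_k$ are uncorrelated with one another and with $\boldsymbol\eta$. The cross terms vanish, and

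$$
\tfrac12\langle|\boldsymbol\mu_k|^2\rangle=\tfrac12\sum_j(1-\rho)^j\langle|\mathbf G_j\mathbf e_k|^2\rangle\le\kappa_w\langle\mathbf e_k^T\mathbf H\mathbf e_k\rangle .
$$

This proves the second claim. ∎

## Appendix C: Proof of Lemma 4

Run the watermark in (8) forever under $\mathrm P_\infty$, and let $\sigma<1$. Then $\Delta LQG\le\langle\mathbf e_k^T\mathbf H\mathbf e_k\rangle$, and $\mathrm{MSE}\le\langle b_k\rangle/(1-\alpha)$ by (7). Put $\boldsymbol\xi_k=\boldsymbol\Sigma_0^{-1/2}\boldsymbol\gamma_k$. Since $D_0=0$,

$$
\ell_k=\boldsymbol\mu_k^T\boldsymbol\xi_k-\tfrac12|\boldsymbol\mu_k|^2,\qquad\boldsymbol\mu_k=\sigma\sum_{j\ge2}\mathbf g_js_{k-j}\boldsymbol\omega_{k-j}.\tag{15}
$$

The $\boldsymbol\xi_k$ and $\boldsymbol\omega_k$ are independent standard Gaussian vectors. The trigger $s_k$ depends only on the $\boldsymbol\xi_j$ with $j\le k$ and the $\boldsymbol\omega_j$ with $j\le k-2$.

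**Step 1: the cost.** In this step $C$ depends only on the system and $F$. Let $\delta=\langle s_k\rangle$. The vectors $s_k\boldsymbol\omega_k$ are uncorrelated, so

$$
\Delta LQG\le\sigma^2c_F\delta,\qquad\tfrac12\langle|\boldsymbol\mu_k|^2\rangle=\sigma^2\delta I_\rho,\tag{16}
$$

where $I_\rho=\frac12\sum_j(1-\rho)^j\operatorname{tr}(\mathbf g_j^T\mathbf g_j)$ tends to $I_F$ as $\rho\to0$. By Jensen's inequality, for $p=1,2,4$,

$$
|\boldsymbol\mu_k|^p\le C\sigma^p\sum_j\|\mathbf g_j\|\,s_{k-j}|\boldsymbol\omega_{k-j}|^p.\tag{17}
$$

Consequently $\langle|\boldsymbol\mu_k|^4\rangle\le C\sigma^4\delta$ and $\langle|\ell_k|\rangle\le C\sigma\delta$.

Let $t=\sigma^{1/5}$. Define $\psi$ by $\psi(-\infty)=0$ and $\psi'(x)=\min\{1,(x+2t)^+/t\}$. Put

$$
x_k=\log\frac{R_k}T,\qquad\tilde x_k=\log\frac{1+R_{k-1}}T+q,\qquad\mathcal B_k=\{\min(x_{k-1},x_k)<-t\}.
$$

Then $\tilde x_k\ge x_{k-1}$ and $x_k=\tilde x_k+\ell_k$. The function $R\mapsto\psi(\log(R/T))$ has derivative at most $e^{2t}/T$, so

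$$
\psi(\tilde x_k)-\psi(x_{k-1})\le q+e^{2t}/T .
$$

Outside $\mathcal B_k$, both $\tilde x_k$ and $x_k$ lie in the region where $\psi'=1$. Hence

$$
\psi(x_k)-\psi(\tilde x_k)\le\psi'(\tilde x_k)\ell_k+\frac{\ell_k^2}{2t}\mathbb 1_{\mathcal B_k},\qquad\psi'(\tilde x_k)\ge1-\mathbb 1_{\mathcal B_k}.
$$

By (15), $\mathrm E_\infty[\psi'(\tilde x_k)\ell_k]=-\frac12\mathrm E_\infty[\psi'(\tilde x_k)|\boldsymbol\mu_k|^2]$.

The sequence $\mathrm E_\infty\psi(x_k)$ starts at zero and grows at most linearly. Thus $\langle\psi(x_k)-\psi(x_{k-1})\rangle=\rho\langle\psi(x_k)\rangle\ge0$. Adding the two increment bounds and averaging gives

$$
\sigma^2\delta I_\rho\le q+\frac{e^{2t}}T+\frac Ct\Big(\big\langle|\boldsymbol\mu_k|^2(1+|\boldsymbol\xi_k|^2)\mathbb 1_{\mathcal B_k}\big\rangle+\sigma^4\delta\Big).\tag{18}
$$

It remains to bound the error term. If $s_{k-j}=1$, then $x_{k-j}\ge0$. Since $x_i\ge x_{i-1}+\ell_i$, the event $\mathcal B_k$ then forces $\sum_{i=k-j+1}^k|\ell_i|>t$. By Markov's inequality, $\langle s_{k-j}\mathbb 1_{\mathcal B_k}\rangle\le Cj\sigma\delta/t$.

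The variables $s_{k-j}$, $\boldsymbol\omega_{k-j}$ and $\boldsymbol\xi_k$ are independent. The Cauchy–Schwarz inequality therefore gives

$$
\big\langle s_{k-j}|\boldsymbol\omega_{k-j}|^2(1+|\boldsymbol\xi_k|^2)\mathbb 1_{\mathcal B_k}\big\rangle\le C\delta\sqrt{j\sigma/t}.
$$

Use (17) with $p=2$ and $\sum_j\sqrt j\,\|\mathbf g_j\|<\infty$. Because $\sigma^{1/2}t^{-3/2}=\sigma^{1/5}$, inequality (18) becomes

$$
\sigma^2\delta\,(I_\rho-C\sigma^{1/5})\le q+e^{2t}/T .
$$

Choose $\sigma_0<1$ with $C\sigma_0^{1/5}\le I_F/2$, let $\rho\to0$, and use (16). This proves (11).

**Step 2: an exponential inequality.** For a centred Gaussian vector $\mathbf Y$ and a fixed vector $\mathbf x$, integration in the principal axes shows that

$$
\mathrm E\,e^{-|\mathbf x+\mathbf Y|^2}\le\mathrm E\,e^{-|\mathbf Y|^2}.\tag{19}
$$

Let $d$ be the least index with $\mathbf g_d\neq0$, and put

$$
c_\sigma=-\log\mathrm E\,e^{-\sigma^2|\mathbf g_d\boldsymbol\omega_0|^2/8}=\tfrac12\log\det(\mathbf I+\sigma^2\mathbf g_d^T\mathbf g_d/4)>0 .
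$$

Let $\mathcal H_j$ be generated by the $\boldsymbol\xi_i$ with $i\le j$ and the $\boldsymbol\omega_i$ with $i\le j-d$. By induction, $\ell_j$ and $s_j$ are $\mathcal H_j$-measurable. Also, $\boldsymbol\mu_j$ equals $\sigma\mathbf g_ds_{j-d}\boldsymbol\omega_{j-d}$ plus an $\mathcal H_{j-1}$-measurable vector. By (19),

$$
\mathrm E_\infty[e^{\ell_j/2}\mid\mathcal H_{j-1}]=\mathrm E_\infty[e^{-|\boldsymbol\mu_j|^2/8}\mid\mathcal H_{j-1}]\le e^{-c_\sigma s_{j-d}} .
$$

On any interval, $\sum s_j\le d+\sum s_{j-d}$. Iterating the last bound, we obtain for all fixed $0\le i<m$

$$
\mathrm E_\infty\exp\sum_{j=i+1}^m\big(\tfrac12\ell_j+c_\sigma s_j\big)\le e^{c_\sigma d}.\tag{20}
$$

**Step 3: the error.** Summing the tail probabilities of the age and using (6) gives

$$
a_k=\sum_{u=1}^{k-1}\frac{V_{k-u}}{V_k}=\sum_{u=1}^{k-1}e^{-\Lambda_u},\qquad\Lambda_u=\sum_{j=k-u}^{k-1}\log(1+1/R_j).
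$$

Fix $\theta\in(0,1)$ and let $\mathcal E_u=\{\Lambda_u<(1-\theta)u/(T+1)\}$. Each $j$ with $s_j=0$ contributes at least $1/(T+1)$ to $\Lambda_u$. On $\mathcal E_u$, the window $[k-u,k-1]$ therefore contains more than $\theta u$ triggers.

On this event, let $m$ be the last trigger in the window. Let $i\ge0$ be the last time before $k-u$ with $R_i<T$, and put $v=k-u-1-i$. All $v$ times strictly between $i$ and $k-u$ are triggers. So the interval $(i,m]$ has length at most $u+v$ and contains at least $\theta(u+v)$ triggers.

The Shiryaev recursion gives

$$
\log R_m=\log(1+R_i)+\sum_{j=i+1}^m(\ell_j+q)+\sum_{j=i+1}^{m-1}\log(1+1/R_j).
$$

Here $R_m\ge T>R_i$, and the last sum is at most $v/T+\Lambda_u\le(u+v)/T$. Hence

$$
\sum_{j=i+1}^m\ell_j\ge-(u+v)(q+2/T).
$$

Suppose $q+2/T\le c_\sigma\theta$. By (20) and Markov's inequality, $\mathcal E_u$ occurs together with a specified pair $(i,m)$ with probability at most $e^{c_\sigma d}e^{-c_\sigma\theta(u+v)/2}$. Summing over the $u$ values of $m$ and over $v\ge0$ gives

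$$
\mathrm P_\infty(\mathcal E_u)\le C(\sigma,\theta)\,u\,e^{-c_\sigma\theta u/2}.
$$

By Minkowski's inequality, uniformly in $k$,

$$
\|a_k\|_2\le\sum_{u=1}^{k-1}\Big(e^{-(1-\theta)u/(T+1)}+\mathrm P_\infty(\mathcal E_u)^{1/2}\Big)\le\frac{T+1}{1-\theta}+C'(\sigma,\theta).
$$

Since $b_k\le(1+a_{k-1})^2$ and $\theta$ is arbitrary, (12) follows. ∎

## Appendix D: Proof of Theorem 3

**Step 1: truncation.** This step applies to any policy. Put

$$
Z_k(u)=\frac{\pi_{k-u}}{\pi_k}=\exp\sum_{j=k-u}^{k-1}(\ell_j+q)\qquad(0\le u<k),
$$

and $Z_k(u)=0$ for $u\ge k$. Then $a_k=\sum_uuZ_k(u)/\sum_uZ_k(u)$.

Let $a_k^{(n)}$ be the same ratio with both sums restricted to $u<n$. Put $a_0^{(n)}=0$ and $b_k^{(n)}=a_k^{(n)}(1+a_{k-1}^{(n)})\le n^2$. These quantities are nondecreasing in $n$, and

$$
0\le a_k-a_k^{(n)}\le\frac{\sum_{u\ge n}uZ_k(u)}{\sum_uZ_k(u)}.\tag{21}
$$

Since $\langle\mathbb 1_{\{\tau<k\}}\rangle=\mathrm{FAR}\le\alpha$, equation (7) and the Cauchy–Schwarz inequality give

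$$
-\alpha n^2\le(1-\mathrm{FAR})\,\mathrm{MSE}-\langle b_k^{(n)}\rangle\le2\big(1+\sup_k\|a_k\|_2\big)\sup_k\|a_k-a_k^{(n)}\|_2.\tag{22}
$$

**Step 2: a uniform tail bound.** For the persistent policy, put $J=\sigma^2I_F=\kappa_F\varepsilon$ and $h=\lfloor1/(8J)\rfloor$. For small $\sigma$, the product $c_\sigma h$ is bounded above and bounded away from zero. Assume $q\le c_\sigma$. The constants in this step do not depend on $\sigma$, $\rho$ or $k$.

Let $Y_m$ be the average of $Z_k(u)$ over $mh\le u<(m+1)h$. For $m\ge1$ it vanishes unless $k>mh$, so assume $k>mh$.

Given the watermark, the $\ell_j$ are independent, and $e^{\ell_j}$ and $e^{-\ell_j}$ have means $1$ and $e^{|\boldsymbol\mu_j|^2}$. Jensen's inequality, applied twice, gives

$$
\mathrm E_\infty Y_0^{-1}\le\max_{u<h}\mathrm E_\infty Z_k(u)^{-1}\le\sup_j\mathrm E_\infty e^{h|\boldsymbol\mu_j|^2}\le\sqrt2 .
$$

The last bound holds because $\boldsymbol\mu_j$ is centred Gaussian with $h\,\mathrm E_\infty|\boldsymbol\mu_j|^2\le1/4$.

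Given the watermark, $Y_m/Z_k(mh)$ is independent of $Z_k(mh)$ and has mean at most $e^{qh}$. The proof of (20) also applies when $s_j=1$ for all $j\ge1$. Therefore

$$
\mathrm E_\infty Y_m^{1/2}\le e^{q(m+1)h/2}\,e^{c_\sigma d-c_\sigma mh}\le Ce^{-cm}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathrm E_\infty\min(1,Y_m/Y_0)^2\le\mathrm E_\infty(Y_m/Y_0)^{1/4}\le Ce^{-cm}.
$$

Block $m$ contributes at most $(m+1)h\min(1,Y_m/Y_0)$ to the right side of (21). Thus, for integers $M\ge1$,

$$
\sup_k\|a_k-a_k^{(Mh)}\|_2\le Che^{-cM},\qquad\sup_k\|a_k\|_2\le Ch.\tag{23}
$$

**Step 3: the limit.** Fix $M$. As $\rho\to0$, the index $k$ in $\langle\cdot\rangle$ tends to infinity in probability. So $\langle b_k^{(Mh)}\rangle$ converges to its value with $q=0$ and the stationary process $\boldsymbol\mu_k=\sigma\bar{\boldsymbol\mu}_k$, where $\bar{\boldsymbol\mu}_k=\sum_j\mathbf g_j\boldsymbol\omega_{k-j}$.

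In this stationary model, $(\log Z_k(u))_u$ has the law of $(\sqrt2W(t_u)-t_u)_u$. Here $t_u=\frac12\sigma^2\sum_{j=1}^u|\bar{\boldsymbol\mu}_{-j}|^2$, and $W$ is an independent standard Brownian motion. By the ergodic theorem, almost surely, $t_{\lfloor x/J\rfloor}\to x$ locally uniformly as $\sigma\to0$.

With this coupling, both $Ja_k^{(Mh)}$ and $Ja_{k-1}^{(Mh)}$ converge boundedly to $A_{M/8}$, where

$$
A_x=\frac{\int_0^xyZ(y)\,dy}{\int_0^xZ(y)\,dy},\qquad Z(y)=e^{\sqrt2W(y)-|y|}.
$$

As $x\to\infty$, $A_x$ increases to $A_\infty$. Letting $M\to\infty$ and using (22) and (23), we obtain $J^2\,\mathrm{MSE}\simeq\mathrm EA_\infty^2$.

**Step 4: the constant.** Extend $W$ to a two-sided Brownian motion, and put $p=Z/\int_{\mathbb R}Z$ and $\bar y=\int yp(y)\,dy$. Rubin and Song [9] proved that

$$
\mathrm E\left(\frac{\int_{\mathbb R}y\,e^{W(y)-|y|/2}\,dy}{\int_{\mathbb R}e^{W(y)-|y|/2}\,dy}\right)^2=16\zeta(3).
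$$

Brownian scaling gives $\mathrm E\bar y^2=4\zeta(3)$. We show that $\mathrm EA_\infty^2=\mathrm E\bar y^2$ by a standard shift of measure; compare [18].

By the Cameron–Martin formula, under the measure with density $Z(x)$, the process $Z(x+\cdot)/Z(x)$ has the original law of $Z$. Let $\Psi$ be a nonnegative functional that is unchanged when its argument is multiplied by a positive constant. Then

$$
\mathrm E\int p(x)\Psi(Z(x+\cdot))\,dx=\int\mathrm E[p(-x)\Psi(Z)]\,dx=\mathrm E\Psi(Z).\tag{24}
$$

Taking $\Psi(Z)=\bar y^2$ gives $\mathrm E\operatorname{Var}(p)=\mathrm E\bar y^2$.

Next let $a(x)=\int_{-\infty}^x(x-y)p(y)\,dy\big/\int_{-\infty}^xp(y)\,dy$. The derivative in $x$ of $\min_z\int_{-\infty}^x(y-z)^2p(y)\,dy$ is $p(x)a(x)^2$. Hence $\operatorname{Var}(p)=\int p(x)a(x)^2dx$. Taking $\Psi(Z)=a(0)^2$ in (24) gives $\mathrm E\operatorname{Var}(p)=\mathrm Ea(0)^2$. By reflection, $a(0)$ has the law of $A_\infty$. ∎

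## Appendix E: Proofs of Theorem 4 and Remark 2

**No watermark.** In this case $(\ell_j)$ is stationary under $\mathrm P_\infty$. The Gaussian affinity formula gives

$$
\beta_j:=\mathrm E_\infty[e^{\ell_j/2}\mid\mathcal F_{j-1}]=e^{-c_0-|\mathbf T\boldsymbol\eta_j|^2}.
$$

Here $\mathbf T$ is invertible and $c_0\ge0$, with $c_0>0$ unless $\mathbf Q_a=\boldsymbol\Sigma_0$. The product of the factors $e^{\ell_j/2}/\beta_j$ has mean one. By the Cauchy–Schwarz inequality,

$$
\mathrm E_\infty\exp\Big(\tfrac14\sum_{j=1}^u\ell_j\Big)\le\Big(\mathrm E_\infty\prod_{j=1}^u\beta_j\Big)^{1/2}.
$$

The right side decays exponentially in $u$. This is immediate if $c_0>0$. Otherwise $D_0>0$ forces $\boldsymbol\eta\ne0$. For some fixed lag $l$, the vector $\boldsymbol\eta_j$ is then a nonzero linear image of $\boldsymbol\gamma_{j-l}$ plus a function of earlier innovations. Successive conditioning and (19) give the decay.

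Thus $\mathrm E_\infty Z_k(u)^{1/4}\le e^{-cu}$, uniformly in $k$ and in small $\rho$. Since $Z_k(0)=1$, inequality (21) yields

$$
\|a_k-a_k^{(n)}\|_2\le\sum_{u\ge n}u\,\|\min(1,Z_k(u))\|_2\le\sum_{u\ge n}ue^{-cu/2}.\tag{25}
$$

The case $n=1$ bounds $\|a_k\|_2$.

Let $M^{(n)}$ be the stationary mean of $b_k^{(n)}$ with $q=0$ and no watermark. By (25), these numbers increase to a finite limit $M_0$. By (22) and (25), the watermark-free MSE tends to $M_0$. Hence $\limsup M^*\le M_0$, and Theorem 1 gives $M_0\ge\Phi(D_0)$.

**Arbitrary policies.** Take feasible policies along any sequence with $\varepsilon,\alpha,\rho\to0$. Set $\mathbf e_k=0$ for $k>\tau$, which by (7) does not change the MSE.

By (14), $\langle|\boldsymbol\mu_{k-j}|^2\rangle\to0$ for each $j$. Each $\ell_j$ is a fixed continuous function of $(\boldsymbol\gamma_j,\boldsymbol\eta_j+\boldsymbol\mu_j)$, and the law of $(\boldsymbol\gamma,\boldsymbol\eta)$ does not depend on the policy. For $k>n$, the variable $b_k^{(n)}$ is a bounded continuous function of $q$ and $\ell_{k-n},\dots,\ell_{k-1}$. Therefore $\langle b_k^{(n)}\rangle\to M^{(n)}$.

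The left inequality in (22) gives $\liminf\mathrm{MSE}\ge M^{(n)}$. Letting $n\to\infty$ proves Theorem 4. ∎

**An independent first sample.** Suppose the first fake sample has a fixed nondegenerate Gaussian density $f_2$, and put $\chi_i=f_2(\mathbf y_i)/f_{1,i}(\mathbf y_i)$. The posterior weights become $\pi_i\chi_i$.

With these weights, the variance calculation in Lemma 1 still gives $\mathrm{MSE}=\mathrm E[b_\Gamma\mid\tau\ge\Gamma]$. We evaluate $b_k$ under $\mathrm P_k$, where the past has law $\mathrm P_\infty$ and $\mathbf y_k\sim f_2$ is independent of it. The truncation argument applies with the norms of $a_k$ and $a_{k-1}$ taken under this law.

The ratio $Z_k(u)$ acquires the factor $\chi_{k-u}/\chi_k$. Without a watermark, the logarithm of this factor is a fixed quadratic function of Gaussian vectors with bounded covariance. A small power of the factor therefore has bounded mean. Hölder's inequality gives $\mathrm E_kZ_k(u)^\theta\le Ce^{-cu}$ for some $\theta\in(0,1)$, and likewise for $Z_{k-1}(u)$. This suffices for (25), up to constants.

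With a vanishing budget, the genuine measurements differ from the watermark-free ones by a stable filter of $\mathbf e$. As in (14), this difference tends to zero in mean square under $\langle\cdot\rangle$. The truncated quantities $b_k^{(n)}$ remain bounded and continuous in the data, so the lower bound follows as before. This proves Remark 2. ∎

## References

[1] A. Naha, A. Teixeira, A. Ahlén and S. Dey, "Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy," *Automatica*, vol. 155, 111147, 2023. arXiv:2201.09389.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf.*, 2009.

[3] Y. Mo, S. Weerakkody and B. Sinopoli, "Physical authentication of control systems," *IEEE Control Systems Magazine*, vol. 35, no. 1, 2015.

[4] F. Kong, M. Xu, J. Weimer, O. Sokolsky and I. Lee, "Cyber-physical system checkpointing and recovery," in *Proc. ACM/IEEE ICCPS*, 2018.

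[5] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection with on-off observation control," *Sequential Analysis*, vol. 31, 2012.

[6] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

[7] D. V. Hinkley, "Inference about the change-point in a sequence of random variables," *Biometrika*, vol. 57, 1970.

[8] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[9] H. Rubin and K.-S. Song, "Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise," *Annals of Statistics*, vol. 23, pp. 732–739, 1995.

[10] S. Dachian, "On limiting likelihood ratio processes of some change-point type statistical models," arXiv:0907.0440, 2009.

[11] A. Ferrari and J.-Y. Tourneret, "Barankin lower bound for change-points in independent sequences," in *Proc. IEEE Workshop on Statistical Signal Processing*, pp. 557–560, 2003.

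[12] L. Bacharach, A. Renaux, M. N. El Korso and É. Chaumette, "Weiss–Weinstein bound on multiple change-points estimation," *IEEE Transactions on Signal Processing*, vol. 65, 2017.

[13] I. Hu and A. L. Rukhin, "A lower bound for error probability in change-point estimation," *Statistica Sinica*, vol. 5, pp. 319–331, 1995.

[14] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret, "Optimal change-point detection and localization," *Annals of Statistics*, vol. 51, 2023.

[15] Y. Wu, *Inference for Change Point and Post Change Means After a CUSUM Test*. Springer, 2005.

[16] A. Saha and A. Ramdas, "Post-detection inference for sequential changepoint localization," arXiv:2502.06096, 2025.

[17] D. H. D. West, "Updating mean and variance estimates: An improved method," *Communications of the ACM*, vol. 22, 1979.

[18] A. B. Dieker and B. Yakir, "On asymptotic constants in the theory of extremes for Gaussian processes," *Bernoulli*, vol. 20, 2014.
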